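\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Instance-Optimal and One-Pass Active Regression\\ via Random Thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the active regression theorem of Chen and Price in two
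directions. Given $X\in\R^{n\times d}$, their algorithm reads $O(d/\eps)$
entries of $y$ and solves $\min_\beta\|X\beta-y\|^2$ within a factor
$1+\eps$ in expectation. This is optimal for the worst matrix.

Our first algorithm is nearly optimal for every row of every matrix. Its
weighted least squares estimate is unbiased, and it queries a row of
leverage score $\tau_i$ with probability at most $1+O(\eps)$ times
\[
  \pi_i=\frac{\tau_i}{\tau_i+\eps(1-\tau_i)}.
\]
No unbiased algorithm can go below $\pi_i$. For $m=\sum_i\pi_i\le d/\eps$,
even biased and adaptive algorithms need $m-2\sqrt{dm}$ labels.

Our second algorithm reads $X$ once and stores only $X^\top X$ and
$O(d/\eps)$ rows, where leverage score sampling stores $O(d\log d+d/\eps)$.
Its summaries can be merged in any order with no loss of accuracy.
\end{abstract}

\section{Introduction}

We study least squares when features are free and labels are expensive. An
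algorithm receives a matrix $X\in\R^{n\times d}$ of rank $d$, with rows
$x_1,\dots,x_n$, and queries an arbitrary fixed vector $y\in\R^n$ on a set
$S\subseteq[n]$. Let $\beta^*$ minimize $\|X\beta-y\|^2$ and let $\OPT$ be the
minimum. We call the algorithm \emph{$\eps$-accurate} if its output satisfies
\begin{equation}\label{eq:goal}
  \E\|X\wt\beta-X\beta^*\|^2\le\eps\cdot\OPT\qquad\text{for every }y,
\end{equation}
or equivalently $\E\|X\wt\beta-y\|^2\le(1+\eps)\OPT$. We call it
\emph{unbiased} if $\E\wt\beta=\beta^*$ for every $y$. Throughout,
$0<\eps\le1$.

Chen and Price~\cite[Theorem 1.1]{CP} gave an efficient $\eps$-accurate
algorithm that solves a weighted least squares problem on $O(d/\eps)$ rows.
They also exhibited an instance that needs $\Omega(d/\eps)$ queries. We ask how
many labels, and which ones, a \emph{given} matrix needs, and whether
$O(d/\eps)$ good rows can be found without ever storing more.

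\paragraph{Optimal Queries for Every Row.}
Let $\tau_i=x_i^\top(X^\top X)^{-1}x_i$ be the leverage score of row $i$, and
define
\[
  \pi_i=\frac{\tau_i}{\tau_i+\eps(1-\tau_i)},\qquad
  m_\eps=\sum_{i=1}^n\pi_i .
\]
Since $\tau_i\le\pi_i\le\min\{1,\tau_i/\eps\}$, we have
$d\le m_\eps\le d/\eps$.

\begin{theorem}\label{thm:main}
For any $X$ and any $\eps,\gamma\in(0,1]$, a randomized algorithm that reads
only $X$ computes, in expected time $O(n^2d/\gamma)$, weights
$w\in\R_{\ge0}^n$ with support $S$ such that
\[
  \wt\beta=\argmin_\beta\sum_{i\in S}w_i(x_i^\top\beta-y_i)^2
\]
is unbiased and satisfies~\eqref{eq:goal}, and
\[
  \Pr[i\in S]\le(1+\gamma)(1+\eps)\,\pi_i\qquad\text{for every }i\in[n].
\]
In particular, $\E|S|\le(1+\gamma)(m_\eps+d)$.
\end{theorem}

The corresponding lower bounds hold for each matrix separately.

\begin{theorem}\label{thm:lower}
Fix any $X$ and any $\eps$-accurate algorithm for it. The algorithm may query
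adaptively and may use any estimator.
\begin{enumerate}
\item If it is unbiased, then on input $y=0$ it queries each row $i$ with
  probability at least $\pi_i$.
\item Whether or not it is unbiased,
  $\sup_y\E|S|\ge\max\{d,\ m_\eps-2\sqrt{d\,m_\eps}\}\ge m_\eps/6$.
\end{enumerate}
\end{theorem}

We note three consequences. First, the optimal expected number of labels is
$\Theta(m_\eps)$ for every matrix, and is $(1+o(1))m_\eps$ whenever
$m_\eps/d\to\infty$. Second, suppose label $i$ costs $c_i\ge0$. Our algorithm
does not see the costs. Still, for every cost vector, its expected cost is
within a factor $(1+\gamma)(1+\eps)$ of what the best unbiased algorithm for
those costs can guarantee. Third, if we give up unbiasedness, we obtain the
theorem of Chen and Price with $m_\eps$ in place of $d/\eps$.

\begin{corollary}\label{cor:hard}
There is an efficient $\eps$-accurate weighted least squares algorithm that
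always queries at most $12m_\eps$ labels.
\end{corollary}

\begin{example}
Sort the rows by decreasing leverage score. If $\tau_i\le(d/i)^2$, then
$m_\eps\le2d/\sqrt\eps$. If $\tau_i\le2e^{-i/d}$, then
$m_\eps\le d(1+\ln(2/\eps))$. If $n=d/\eps$ and all scores are equal, a budget
of $d/\eps$ labels is the whole dataset, while $m_\eps=n/(2-\eps)$.
\end{example}

\paragraph{Active Regression in One Pass.}
Now suppose the unlabeled rows arrive in a stream, or are spread over many
machines. Labels are requested at the end, and only for rows that were kept.
Both Theorem~\ref{thm:main} and the algorithm of~\cite{CP} revisit all rows in
every iteration. One can first take a leverage score sample in one pass, but
that stores order $d\log d$ rows even for constant $\eps$. So the logarithm that
Chen and Price removed from the labels returns in the memory. We remove it
there as well.

\begin{theorem}\label{thm:stream}
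There is an $\eps$-accurate algorithm that makes one pass over the rows of $X$
and queries labels only for the rows it has stored at the end. After each
arrival, it holds the Gram matrix of the rows seen so far and at most
$720d/\eps$ weighted rows. It uses expected amortized time $O(d^2/\eps)$ per
row, and $\Pr[i\in S]\le960\tau_i/\eps$ for every $i$.

The accuracy, size and query probabilities are unchanged if summaries of
disjoint sets of rows are merged along any fixed tree.
\end{theorem}

By Theorem~\ref{thm:lower}, the number of stored rows is optimal in the worst
case up to a constant, which we have not tried to optimize. For small $\eps$,
the two improvements can be combined.

\begin{corollary}\label{cor:both}
There is an unbiased $\eps$-accurate one-pass algorithm with
$\Pr[i\in S]\le(1+O(\sqrt\eps))\pi_i$ for every $i$. After each arrival, it
holds the Gram matrix and $(1+O(\sqrt\eps))d/\eps$ rows in expectation.
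\end{corollary}

The one-pass estimators are linear in the labels, but they use a short sequence
of ridge regressions rather than a single weighted least squares fit. They also
require that the stream does not depend on the algorithm's random choices.

\subsection{Related Work}

\paragraph{Active regression.}
Leverage score sampling uses $O(d\log d+d/\eps)$ labels; see~\cite{Mah}. Chen
and Price removed the logarithm with the randomized barrier method of Lee and
Sun~\cite{LS}. Dolbeault and Chkifa~\cite{DC} refined that method to reach
$\eps=r^{-1}(1-r^{-1/4})^{-7}$ with $rd-1$ samples, which has the right
worst-case leading constant. Volume sampling gives unbiased estimators, with
$d$ labels and approximation factor $d+1$~\cite{DW}, or with
$O(d\log d+d/\eps)$ labels and factor $1+\eps$~\cite{DWH}. Our first algorithm
builds on the reverse iterative sampling of Derezi\'nski and Warmuth~\cite{DW},
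who delete rows one at a time so that the least squares solution is a
martingale. We add a reweighting step and choose the rows at different rates.

The closest instance-dependent result is by Devvrit, Rajaraman and
Awasthi~\cite{DRA}. When some labels are already known, they query $O(R/\eps)$
more, where $R$ is the total leverage of the unlabeled rows. Labeling the rows
with $\tau_i>\eps$ first then gives $O(m_\eps)$ queries with constant success
probability. Thus the order of magnitude of our total is implicit in their
work. To our knowledge, the leading constant, the nearly optimal bound for each
row with an unbiased estimator, and part~2 of Theorem~\ref{thm:lower} are new.
Adcock~\cite{Adc} studies nonuniform costs for independent samples, with
bounds that are optimal up to logarithms in certain polynomial problems.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
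\hline
 & \# labels & Remark\\ \hline
Leverage scores \cite{Mah} & $O(d\log d+d/\eps)$ & one pass, constant probability\\ \hline
Rescaled volume sampling \cite{DWH} & $O(d\log d+d/\eps)$ & unbiased\\ \hline
Chen and Price \cite{CP} & $O(d/\eps)$ & \\ \hline
Dolbeault and Chkifa \cite{DC} & $(1+O(\eps^{1/4}))d/\eps$ & \\ \hline
Implicit in \cite{DRA} & $O(m_\eps)$ & constant probability\\ \hline
Theorem~\ref{thm:main} & $(1+\gamma)(m_\eps+d)$ & expected size, unbiased\\ \hline
Theorem~\ref{thm:stream} & $O(d/\eps)$ & one pass, mergeable\\ \hline
\end{tabular}
\caption{Label complexity of active least squares. Recall that $d\le m_\eps\le d/\eps$.}
\end{table}

\paragraph{Survey sampling.}
Part~1 of Theorem~\ref{thm:lower} is a version, for adaptive algorithms, of the
Godambe--Joshi variance bound~\cite{GJ}. Regression estimators attain that bound
asymptotically under regularity conditions~\cite{IF}. The correction step in
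Corollary~\ref{cor:both} is the classical difference estimator from this
literature.

\paragraph{Streaming row sampling.}
Repeated resampling by leverage scores was proposed by Kelner and
Levin~\cite{KL}. Kyng, Pachocki, Peng and Sachdeva~\cite{KPPS} analyzed it as a
game, and showed that $O(d\log d)$ rows maintain a constant-factor spectral
approximation. We use essentially their game, but with $O(d)$ rows, where matrix
concentration no longer applies. Our potential function rescales each weight
according to its leverage, in the spirit of corrections for inversion
bias~\cite{NLLM}. Online row sampling~\cite{CMP,GKPZZ} and online active
regression~\cite{CLS} require irrevocable decisions, and their bounds carry
additional logarithmic factors.

\paragraph{Organization.}
Section~\ref{sec:overview} explains the ideas and Section~\ref{sec:notation}
fixes notation. Section~\ref{sec:offline} proves Theorem~\ref{thm:main}.
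Section~\ref{sec:recovery} shows how to recover $\beta^*$ from ``stable''
samples, and Section~\ref{sec:stream} constructs such samples in one pass.
Section~\ref{sec:lower} contains the lower bounds.

\section{Proof Overview}\label{sec:overview}

Choose coordinates with $X^\top X=I$. For weights $w$, let
$A=\sum_iw_ix_ix_i^\top$ and let $\beta_w$ be the weighted least squares
solution. Both algorithms give each row initial weight $1$ and then
\emph{thin} the weights: they repeatedly pick a row and either delete it or
increase its weight.

\paragraph{Spending the error budget evenly.}
We choose the increase so that $\beta_w$, $A^{-1}$ and the weighted loss are all
martingales. Thinning row $j$ then adds variance proportional to its squared
residual times its \emph{influence} $g_j=w_j\|A^{-1}x_j\|^2$. The residuals are
unknown, so we pick rows at the rates that give every squared residual the same
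coefficient. The variance then accumulates at a known multiple of $\OPT$, and
we stop when it reaches $\eps\cdot\OPT$.

These rates have a second effect. Thinning $j$ transfers influence from $j$ to
the other rows, and at our rates the expected transfers from $j$ to $i$ and from
$i$ to $j$ are equal. Hence the influence of a row does not grow in expectation.
This lets us bound the survival probability of each row by a scalar
calculation that involves only $\tau_i$.

\paragraph{Stable samples.}
In a stream these rates are unavailable, because they depend on future rows. We
use a simpler rule: while some stored row has small leverage, double or delete
it by a fair coin. We do not show that this gives a spectral approximation,
which the analysis of~\cite{CP} would require. We work with a weaker property.

\begin{definition}\label{def:stable}
A random weight vector $w$ is \emph{$\kappa$-stable} if $A$ is always
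invertible and
\begin{enumerate}
\item $\E A^{-1}\preceq\frac43I$;
\item $\E\,(\beta_w-\beta^*)^\top A(\beta_w-\beta^*)\le\kappa\cdot\OPT$ for
  every $y$.
\end{enumerate}
\end{definition}

A fair coin increases $A^{-1}$ in expectation, and a long stream uses many
coins. In the analysis we therefore inflate each weight slightly, by an amount
that grows with its leverage. The inverse of the inflated matrix is a
supermartingale, so the errors do not accumulate.

\paragraph{Three samples suffice.}
Stability allows a large error along the small eigenvalues of $A$. But it also
makes each fixed direction unlikely to be poorly covered, so independent
samples can repair each other. We cycle through three samples in a chain of
ridge regressions. At regularization level $\lambda$, the squared error of one
sample is amplified by $1/\lambda$, and each of the other two damps it by
$O(\lambda)$. The total over all levels is a geometric series.

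\paragraph{Lower bounds.}
For unbiased algorithms we compare $y=0$ with a vector that has one nonzero
entry. A biased algorithm could gain by shrinking its estimate. We use a
Gaussian prior with an independent part that penalizes unqueried rows and a
part of rank at most $d$ that penalizes shrinkage.

\section{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, and
$\|u\|_A^2=u^\top Au$. Running times count exact arithmetic operations and
random draws. Zero rows are never queried and do not affect $\beta^*$, so we
discard them. All our guarantees are invariant under a change of basis in
$\R^d$, so we assume $X^\top X=I$. Then
\[
  \tau_i=\|x_i\|^2>0,\qquad \beta^*=\sum_iy_ix_i,\qquad \|X\beta\|=\|\beta\|.
\]

For $w\in\R^n_{\ge0}$, let $v_i=\sqrt{w_i}\,x_i$ and $A=\sum_iv_iv_i^\top$. When
$A$ is invertible, let $\beta_w$ minimize $\sum_iw_i(y_i-x_i^\top\beta)^2$, let
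$L_w$ be the minimum, and set
\[
  H_{ij}=v_i^\top A^{-1}v_j,\qquad h_i=H_{ii}.
\]
The matrix $H$ is an orthogonal projection of rank $d$. Hence $0\le h_i\le1$,
$\sum_ih_i=d$ and $H_{ij}^2\le h_ih_j$. If $h_j<1$ and $w_j$ is multiplied by
$a\ge0$, the Sherman--Morrison formula shows that the new inverse is
\begin{equation}\label{eq:SM}
  A^{-1}+\xi\,A^{-1}v_jv_j^\top A^{-1},\qquad\text{where }\
  \xi=\frac{1-a}{1+(a-1)h_j}.
\end{equation}

We use optional stopping in the following form: the expectation of a
nonnegative supermartingale at an almost surely finite stopping time is at most
its initial value. Processes are held constant after they terminate.

\section{An Instance-Optimal Algorithm for Known $X$}\label{sec:offline}

This section analyzes Algorithm~\ref{alg:offline}. For the current weights,
define
\[
  z_i=1_{w_i>0}-h_i,\qquad g_i=\|A^{-1}v_i\|^2 .
\]
Initially $h_i=g_i=\tau_i$ and $z_i=1-\tau_i$. All three vanish once row $i$ is
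deleted. The variable $T$ is the remaining error budget, and $J$ is the set of
rows that may still be thinned. Every $j\in J$ has $g_j>0$ and $z_j>q$, so each
step is well defined and $A$ stays invertible.

\begin{algorithm}[h]
\caption{Thinning at balanced rates}\label{alg:offline}
\begin{algorithmic}[1]
\Procedure{BalancedThinning}{$X,\eps,\gamma$}
\State Set $q=\gamma/4$, $w=(1,\dots,1)$, $T=\eps$ and $J=\{i:z_i>q\}$.
\While{$T>0$ and $J\ne\emptyset$}
\State Set $r_j=\frac{(1-q)z_j^2}{q\,g_j}$ for $j\in J$, and
  $\Delta=\min\{T,\,1/\sum_{j\in J}r_j\}$.
\State Choose at most one row, taking $j\in J$ with probability $\Delta r_j$.
\State If $j$ was chosen, multiply $w_j$ by $0$ with probability $q$, and by
  $\frac{z_j}{z_j-q}$ otherwise.
\State Decrease $T$ by $\Delta$, and remove from $J$ every $i$ that now has
  $z_i\le q$.
\EndWhile
\State Return $w$.
\EndProcedure
\end{algorithmic}
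\end{algorithm}

\begin{lemma}\label{lem:round}
Condition on the state at the start of an iteration, and use primes for values
at its end. Then
\begin{enumerate}
\item $\E\beta_{w'}=\beta_w$, \ $\E L_{w'}=L_w$, \ and \
  $\E\|\beta_{w'}-\beta_w\|^2\le\Delta L_w$.
\item For each $i\in J$: \ $\E h_i'=h_i$, \ $\E g_i'\le g_i$, \ and \
  $\E z_i'=z_i-(1-q)\Delta z_i^2/g_i$.
\end{enumerate}
\end{lemma}

We prove the lemma first and then deduce Theorem~\ref{thm:main} and
Corollary~\ref{cor:hard}.

\subsection{Proof of Lemma~\ref{lem:round}}

Let $\E_j$ denote expectation given that row $j$ is chosen. In~\eqref{eq:SM},
the multiplier $a=0$ gives $\xi=1/z_j$, and $a=z_j/(z_j-q)$ gives
$\xi=-q/((1-q)z_j)$. Therefore
\begin{equation}\label{eq:xi}
  \E_j\xi=0,\qquad \E_j\xi^2=\frac{q}{(1-q)z_j^2}=\frac1{r_jg_j}.
\end{equation}

Let $\rho_i=\sqrt{w_i}(y_i-x_i^\top\beta_w)$, so that $L_w=\sum_i\rho_i^2$. The
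normal equations give $A'(\beta_{w'}-\beta_w)=(a-1)\rho_jv_j$, and
$(A')^{-1}v_j=A^{-1}v_j/(1+(a-1)h_j)$. Hence
\[
  \beta_{w'}=\beta_w-\xi\rho_jA^{-1}v_j,\qquad
  L_{w'}=L_w+(a-1)\rho_j^2-\|\beta_{w'}-\beta_w\|_{A'}^2=L_w-\xi\rho_j^2 .
\]
By~\eqref{eq:xi}, both keep their expectations, and
$\E_j\|\beta_{w'}-\beta_w\|^2=\rho_j^2/r_j$. Averaging over $j$ gives
$\Delta\sum_{j\in J}\rho_j^2\le\Delta L_w$. This proves part~1.

For $i\ne j$, equation~\eqref{eq:SM} gives $h_i'=h_i+\xi H_{ij}^2$ and
$(A')^{-1}v_i=A^{-1}v_i+\xi H_{ij}A^{-1}v_j$. Thus
\[
  \E_jh_i'=h_i,\qquad \E_jg_i'=g_i+H_{ij}^2/r_j .
\]
The sum $\sum_ih_i=d$ is constant. The sum $\sum_ig_i=\Tr A^{-1}$ keeps its
expectation, by~\eqref{eq:SM} and~\eqref{eq:xi}. Subtracting the terms with
$i\ne j$ leaves
\[
  \E_jh_j'=h_j,\qquad \E_jg_j'=g_j-\sum_{i\ne j}H_{ij}^2/r_j .
\]
Now fix $i\in J$ and average over the chosen row. We get $\E h_i'=h_i$ and,
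because $H$ is symmetric,
\[
  \E g_i'-g_i=\Delta\sum_{j\in J\setminus\{i\}}H_{ij}^2
              -\Delta\sum_{j\in[n]\setminus\{i\}}H_{ij}^2\le0 .
\]
Finally, $z_i+h_i=1_{w_i>0}$, and row $i$ is deleted with probability
$q\Delta r_i=(1-q)\Delta z_i^2/g_i$. This gives the formula for $\E z_i'$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Running time.}
An iteration with $\Delta=T$ is the last one. Every other iteration chooses a
row and deletes it with probability $q$. So the expected number of iterations is
at most $1+n/q$. After $O(nd^2)$ preprocessing, each iteration updates all the
vectors $A^{-1}x_i$ in time $O(nd)$ using~\eqref{eq:SM}.

\paragraph{Accuracy.}
By part~1 of Lemma~\ref{lem:round}, $\beta_w$ is a martingale and
\[
  \|\beta_w-\beta^*\|^2+T\cdot L_w
\]
is a nonnegative supermartingale. Its initial value is $\eps\cdot\OPT$, so
optional stopping gives~\eqref{eq:goal}. It also shows that the martingale
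$\beta_w$ is bounded in $L^2$. Hence its final value has expectation $\beta^*$.

\paragraph{Query probabilities.}
For $t,z,g\ge0$, define
\[
  \Psi_t(z,g)=\inf_{\theta\in\R}\big\{(1-t\theta)^2z+t\theta^2g\big\}.
\]
This is an infimum of linear functions of $(z,g)$ with nonnegative coefficients,
so it is nonnegative, concave and nondecreasing in $(z,g)$. Also
$\Psi_0(z,g)=z$, and $\Psi_t(z,g)=(1/z+t/g)^{-1}$ when $z,g>0$.

Fix $i$ and let $Y=h_i+\Psi_{(1-q)T}(z_i,g_i)$. Consider an iteration that starts
with $i\in J$, and put $t=(1-q)T$ and $\delta=(1-q)\Delta$. Part~2 of
Lemma~\ref{lem:round} gives
\[
  \E z_i'=z_i(1-\delta z_i/g_i)\le(1/z_i+\delta/g_i)^{-1}.
\]
By Jensen's inequality and monotonicity,
\[
  \E\Psi_{t-\delta}(z_i',g_i')\le\Psi_{t-\delta}(\E z_i',\E g_i')
  \le\Big(\frac1{z_i}+\frac\delta{g_i}+\frac{t-\delta}{g_i}\Big)^{-1}
  =\Psi_t(z_i,g_i).
\]
Since $\E h_i'=h_i$, the process $Y$ is a nonnegative supermartingale until the
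first time that $i\notin J$ or $T=0$.

Suppose $i\in S$, so that $w_i>0$ at this time. If $i\notin J$, then $z_i\le q$
and $Y\ge h_i\ge1-q$. If $T=0$, then $Y=h_i+z_i=1$. Optional stopping yields
\[
  (1-q)\Pr[i\in S]
  \le\tau_i+\frac{\tau_i(1-\tau_i)}{\tau_i+(1-q)\eps(1-\tau_i)}
  \le\frac{\tau_i+(1-\tau_i)\pi_i}{1-q}
  =\frac{(1+\eps(1-\tau_i))\,\pi_i}{1-q}.
\]
As $(1-q)^{-2}\le1+\gamma$, this is the claimed bound. Summing over $i$ and using
$\eps m_\eps\le d$ bounds $\E|S|$. \qed

\subsection{Proof of Corollary~\ref{cor:hard}}

Run Algorithm~\ref{alg:offline} with accuracy $\eps/2$ and $\gamma=1$. Then
$\E|S|\le3m_{\eps/2}\le6m_\eps$. Before querying any label, repeat until
$|S|\le12m_\eps$. This event has probability at least $1/2$, so conditioning on
it at most doubles the expected squared error. \qed

\section{Recovery Guarantee for Stable Samples}\label{sec:recovery}

We now show that Definition~\ref{def:stable} is enough for regression.
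Algorithm~\ref{alg:ridge} is a form of iterated Tikhonov regularization in which
consecutive steps use different samples.

\begin{theorem}\label{thm:ridge}
If $w^{(0)},w^{(1)},w^{(2)}$ are independent and $\kappa$-stable, then the output
of Algorithm~\ref{alg:ridge} satisfies
$\E\|\theta_0-\beta^*\|^2\le12\kappa\cdot\OPT$. Its number of steps satisfies
$\E K\le\log_2(4d+1)$.
\end{theorem}

\begin{algorithm}[h]
\caption{Combining three samples}\label{alg:ridge}
\begin{algorithmic}[1]
\Procedure{CyclicRidge}{$w^{(0)},w^{(1)},w^{(2)}$}
\State For $k\ge0$, let $A_k$ and $\beta_k$ be $A$ and $\beta_w$ for
  $w=w^{(k\bmod3)}$, and let $\lambda_k=2^{-k-1}$.
\State Let $K$ be the least $k$ with $A_k\succeq\lambda_kI$, and set
  $\theta_K=\beta_K$.
\For{$k=K-1,\dots,0$}
\State $\theta_k=(A_k+\lambda_kI)^{-1}(A_k\beta_k+\lambda_k\theta_{k+1})$.
\EndFor
\State Return $\theta_0$.
\EndProcedure
\end{algorithmic}
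\end{algorithm}

\begin{proof}
The three matrices are invertible, so $K$ is finite. If $K\ge1$, then
$2^K<\|A_{K-1}^{-1}\|$. Hence
$\E2^K\le1+\sum_{k=0}^2\E\Tr A_k^{-1}\le1+4d$, and Jensen's inequality bounds
$\E K$.

For every $k\ge0$, define
\[
  P_k=\begin{cases}0&\text{if }A_k\succeq\lambda_kI,\\
      \lambda_k(A_k+\lambda_kI)^{-1}&\text{otherwise,}\end{cases}
  \qquad \nu_k=(I-P_k)(\beta_k-\beta^*).
\]
Both depend only on $w^{(k\bmod3)}$. We have $\theta_K-\beta^*=\nu_K$, and
$\theta_k-\beta^*=\nu_k+P_k(\theta_{k+1}-\beta^*)$ for $k<K$. Since $P_K=0$,
\begin{equation}\label{eq:series}
  \theta_0-\beta^*=\sum_{k\ge0}P_0P_1\cdots P_{k-1}\,\nu_k .
\end{equation}

Apply $(a+\lambda)^2\ge4a\lambda$ to the eigenvalues of $A_k$. In both cases of
the definition,
\[
  \|P_k\|\le1,\qquad P_k^2\preceq\frac{\lambda_k}4A_k^{-1},\qquad
  (I-P_k)^2\preceq\frac{A_k}{\lambda_k}.
\]
By stability, $\E P_k^2\preceq\frac{\lambda_k}3I$ and
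$\E\|\nu_k\|^2\le\kappa\,\OPT/\lambda_k$. So the terms $k=0$ and $k=1$
of~\eqref{eq:series} have second moments at most $2\kappa\,\OPT$ and
$\frac23\kappa\,\OPT$, where the second bound uses that $P_0$ and $\nu_1$ are
independent. For $k\ge2$, the variables $P_{k-2},P_{k-1},\nu_k$ come from three
different samples, so
\[
  \E\|P_0\cdots P_{k-1}\nu_k\|^2\le\E\|P_{k-2}P_{k-1}\nu_k\|^2
  \le\frac{\lambda_{k-2}\lambda_{k-1}}{9\lambda_k}\,\kappa\,\OPT
  =\frac{2^{2-k}}9\,\kappa\,\OPT .
\]
The triangle inequality in $L^2$ now gives
\[
  \E\|\theta_0-\beta^*\|^2
  \le\Big(\sqrt2+\sqrt{2/3}+\frac1{3(1-2^{-1/2})}\Big)^2\kappa\,\OPT
  \le12\kappa\,\OPT .\qedhere
\]
\end{proof}

\section{A Linear-Size Sample in One Pass}\label{sec:stream}

Following~\cite{KPPS}, we treat streams and merges together through a game.

\begin{definition}
The \emph{$\eta$-thinning game} starts from $w=(1,\dots,1)$. In each move a
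player, who sees the past, either stops or picks a row $j$ with $w_j>0$ and
$h_j\le\eta$. A fresh fair coin then replaces $w_j$ by $2w_j$ or by $0$.
\end{definition}

For $\eta<1$, the matrix $A$ stays invertible. Each move deletes a row with
probability $1/2$, so there are at most $2n$ moves in expectation.

\begin{lemma}\label{lem:game}
Let $0<\kappa\le1/3$ and $\eta=\kappa/20$. For every strategy, the final weights
of the $\eta$-thinning game are $\kappa$-stable, and they satisfy
$\E h_i\le\frac43\tau_i$ for every $i$.
\end{lemma}

Section~\ref{sec:game} proves this lemma. Sections~\ref{sec:pf-stream}
and~\ref{sec:pf-both} derive the one-pass results from it.

\subsection{Proof of Lemma~\ref{lem:game}}\label{sec:game}

Note that $\eta\le1/60$. Define the inflated weights and their Gram matrix by
\[
  \phi_i=\frac{h_i}{h_i+\eta},\qquad \wh w_i=(1+\kappa\phi_i)w_i,\qquad
  \wh A=\sum_i\wh w_ix_ix_i^\top .
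\]
Then $A\preceq\wh A\preceq(1+\kappa)A$. Consider a move on row $j$ and write
$h=h_j\le\eta$. We ignore rows that are already deleted. Superscripts $+$ and
$-$ denote values after doubling and after deletion. Define $\mu_i$ and $e_i$ by
\[
  \wh w_i^{\pm}=\wh w_i+(\mu_i\pm e_i)w_i .
\]
We first show that the drift $\mu_i$ compensates for the fluctuation $e_i$.

\begin{claim}\label{clm:drift}
For $i\ne j$, we have $\mu_i\ge2.1\,e_i^2$ and $|e_i|\le h/2$. For the chosen
row, $\mu_j\ge2.1\,h\,e_j^2$ and $e_j\ge1$.
\end{claim}

\begin{proof}
Let $i\ne j$ and $c=H_{ij}^2/h_i\in[0,h]$. Put $a=h-c$ and $b=h-c\phi_i$, so
that $0\le a\le b\le h$. By~\eqref{eq:SM},
$h_i^\pm=h_i\mp H_{ij}^2/(1\pm h)=h_i(1\pm a)/(1\pm h)$. Therefore
\[
  \phi_i^\pm=\frac{h_i(1\pm a)}{h_i(1\pm a)+\eta(1\pm h)}
  =\phi_i\,\frac{1\pm a}{1\pm b}=\phi_i+bs\mp s,
  \qquad\text{where }s=\frac{\phi_i(b-a)}{1-b^2}.
\]
So $\mu_i=\kappa bs$ and $e_i=-\kappa s$. Since $0\le s\le b/(1-\eta^2)$ and
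$\kappa\le1/3$, we get $|e_i|\le h/2$ and
$\mu_i\ge(1-\eta^2)e_i^2/\kappa\ge2.1\,e_i^2$.

For row $j$, we have $\wh w_j^-=0$ and $\wh w_j^+=2(1+\kappa\phi_j^+)w_j$. Thus
$e_j=1+\kappa\phi_j^+$ and $\mu_j=\kappa(\phi_j^+-\phi_j)$. Here
$h_j^+=2h/(1+h)\le2\eta$, so $\phi_j^+\le2/3$ and $1\le e_j\le11/9$. Finally,
\[
  \mu_j=\frac{\kappa\eta\,(h_j^+-h)}{(h_j^++\eta)(h+\eta)}
  \ge\frac{\kappa}{6\eta}\cdot\frac{1-h}{1+h}\,h
  \ge\frac{20}6\cdot\frac{59}{61}\,h
  \ge3.2\,h\ge2.1\,h\,e_j^2 .\qedhere
\]
\end{proof}

Both parts of stability come from one potential. For fixed $y\in\R^n$ and
$u\in\R^d$, let
\[
  F(\omega)=\min_\beta\Big\{\sum_i\omega_i(y_i-x_i^\top\beta)^2+2u^\top\beta\Big\}.
\]

\begin{claim}\label{clm:sub}
In every move, $\frac12\big(F(\wh w^+)+F(\wh w^-)\big)\ge F(\wh w)$.
\end{claim}

\begin{proof}
Let $\bar\omega=(\wh w^++\wh w^-)/2$, let $\bar\beta$ attain $F(\bar\omega)$,
and put $\rho_i=\sqrt{w_i}(y_i-x_i^\top\bar\beta)$. Evaluating the objective for
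$\wh w$ at $\bar\beta$ gives
\begin{equation}\label{eq:gain}
  F(\bar\omega)\ge F(\wh w)+\sum_i\mu_i\rho_i^2 .
\end{equation}
Let $p=\sum_ie_i\rho_iv_i$. At $\bar\beta$, the objective for $\wh w^\pm$ has
value $F(\bar\omega)\pm\sum_ie_i\rho_i^2$ and gradient $\mp2p$. Its Hessian is
$2\wh A^\pm$, where $\wh A^\pm\succeq A-v_jv_j^\top\succeq(1-\eta)A$. Minimizing
this quadratic gives
\begin{equation}\label{eq:loss}
  F(\wh w^\pm)\ge F(\bar\omega)\pm\sum_ie_i\rho_i^2-\frac{p^\top A^{-1}p}{1-\eta}.
\end{equation}
Separate the $j$th term of $p$ from the rest and use $H\preceq I$. Together with
Claim~\ref{clm:drift} and $2/(1-\eta)\le2.1$, this shows
\[
  \frac{p^\top A^{-1}p}{1-\eta}
  \le\frac2{1-\eta}\Big(h\,e_j^2\rho_j^2+\sum_{i\ne j}e_i^2\rho_i^2\Big)
  \le\sum_i\mu_i\rho_i^2 .
\]
Averaging~\eqref{eq:loss} over the two signs and applying~\eqref{eq:gain} proves
the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
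First take $y=0$, so that $F(\wh w)=-u^\top\wh A^{-1}u$. By Claim~\ref{clm:sub},
$u^\top\wh A^{-1}u$ is a nonnegative supermartingale for each $u$. Initially
$\wh A\succeq I$. So at the end,
$\E A^{-1}\preceq(1+\kappa)\E\wh A^{-1}\preceq\frac43I$.

Next take $u=0$ and any $y$. The quantity
$Q=\sum_iw_i(y_i-x_i^\top\beta^*)^2$ is a martingale, so
$Z=(1+\kappa)Q-F(\wh w)$ is a supermartingale. We have
$L_w\le F(\wh w)\le(1+\kappa)L_w$ and $Q-L_w=\|\beta_w-\beta^*\|_A^2$. Hence
$Z\ge\|\beta_w-\beta^*\|_A^2\ge0$ at all times, and initially
$Z\le\kappa\cdot\OPT$. Optional stopping gives the second part of stability.

Last, we show that $\wh h_i=w_ix_i^\top\wh A^{-1}x_i$ is a supermartingale. For a
move on $j\ne i$, this is the first paragraph with $u=x_i$. For a move on $j=i$,
Claim~\ref{clm:drift} gives $\wh A^+\succeq(1-h/2)\wh A+v_jv_j^\top$. Deletion
sets $\wh h_j$ to zero, so the expected new value of $\wh h_j$ is
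\[
  v_j^\top(\wh A^+)^{-1}v_j\le\frac{\wh h_j}{1-h/2+\wh h_j}\le\wh h_j ,
\]
where we used $\wh h_j\ge h/(1+\kappa)\ge h/2$. Initially $\wh h_i\le\tau_i$, so
at the end $\E h_i\le(1+\kappa)\E\wh h_i\le\frac43\tau_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stream}}\label{sec:pf-stream}

Set $\kappa=\eps/12$ and $\eta=\eps/240$. The \emph{summary} of a set of rows
consists of its Gram matrix and three weighted samples. A single row is
summarized by giving it weight $1$ in each sample. Algorithm~\ref{alg:merge}
merges two summaries, and an arrival in the stream is a merge with a single row.

For a sample $R$, let $A_R=\sum_{i\in R}v_iv_i^\top$. The \emph{local leverage}
of $j\in R$ is $v_j^\top A_R^\dagger v_j$, where $\dagger$ denotes the
pseudoinverse. It does not depend on the basis of $\R^d$, so the algorithm needs
no advance knowledge of $X^\top X$.

\begin{algorithm}[h]
\caption{Merging two summaries}\label{alg:merge}
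\begin{algorithmic}[1]
\State Add the two Gram matrices.
\For{$k=0,1,2$, with independent coins}
\State Let $R$ be the union of the two $k$th samples.
\While{some row of $R$ has local leverage at most $\eta$}
\State Take the first such row. By a fair coin, double its weight or delete it.
\EndWhile
\State Make $R$ the new $k$th sample.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Size.}
Local leverages sum to at most $d$. After a merge they all exceed $\eta$, so the
three samples have at most $3d/\eta=720d/\eps$ rows in total.

\paragraph{Accuracy.}
Perform the merges in a fixed order, and fix $k$. At any time, let $w_i$ be the
weight of row $i$ in the $k$th sample of the summary that covers it, and let
$w_i=1$ if the row has not arrived. For $j\in R$, we have $A\succeq A_R$ and
$v_j\in\operatorname{range}(A_R)$. Thus
\[
  h_j=\max_u\{2u^\top v_j-u^\top Au\}
  \le\max_u\{2u^\top v_j-u^\top A_Ru\}=v_j^\top A_R^\dagger v_j .
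\]
So each coin flip is a legal move of the $\eta$-thinning game on the whole
matrix. By Lemma~\ref{lem:game}, the three final samples are $\kappa$-stable.
They are independent because each depends only on its own coins. We query their
labels, use the stored Gram matrix to pass to coordinates with $X^\top X=I$, and
run Algorithm~\ref{alg:ridge}. Theorem~\ref{thm:ridge} gives~\eqref{eq:goal}.

\paragraph{Query probabilities and time.}
After the last merge, the local leverage of row $i$ equals $h_i$. A surviving row
therefore has $h_i>\eta$. By Markov's inequality and a union bound over the three
samples, $\Pr[i\in S]\le4\tau_i/\eta=960\tau_i/\eps$.

In a stream, each sample undergoes $n$ insertions and at most $2n$ moves in
expectation. Each is a rank-one change of $A_R$. We update $A_R^\dagger$ in time
$O(d^2)$ and each of the $O(d/\eps)$ local leverages in time $O(d)$. \qed

\subsection{Proof of Corollary~\ref{cor:both}}\label{sec:pf-both}

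Let $\delta=\sqrt\eps$ and $\eps'=\eps/(1+\delta)$. Run the algorithm of
Theorem~\ref{thm:stream} with accuracy $\delta$, and call its output $\theta$.

In parallel, give row $i$ an independent uniform $U_i\in[0,1]$. Keep the row in a
set $B$ as long as $U_i\le\tau/(\tau+\eps')$, where $\tau$ is its leverage score
among the rows seen so far. This score is computed from the Gram matrix and
never increases. So the final set $B$ contains each row independently with
probability $p_i=\tau_i/(\tau_i+\eps')$. In coordinates with $X^\top X=I$, output
\[
  \wt\beta=\theta+\sum_{i\in B}\frac{y_i-x_i^\top\theta}{p_i}\,x_i .
\]
Given $\theta$, its mean is $\beta^*$ and
\[
  \E\big[\|\wt\beta-\beta^*\|^2\,\big|\,\theta\big]
  =\sum_i\Big(\frac1{p_i}-1\Big)\tau_i(y_i-x_i^\top\theta)^2
  =\eps'\|y-X\theta\|^2 .
\]
The right side has expectation at most $\eps'(1+\delta)\OPT=\eps\cdot\OPT$.
Since $(1-p_i)\tau_i=\eps'p_i$ and $p_i\le(1+\delta)\pi_i$,
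\[
  \Pr[i\in S]\le p_i+(1-p_i)\frac{960\tau_i}\delta
  \le(1+960\delta)(1+\delta)\pi_i .
\]
After any prefix, the expected number of stored rows is at most
$d/\eps'+720d/\delta=(1+721\sqrt\eps)d/\eps$. \qed

\section{Lower Bounds}\label{sec:lower}

We prove the two parts of Theorem~\ref{thm:lower} in turn.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
On $y=0$ we have $\OPT=0$, so the output is $0$ almost surely. Let $\mathcal E$
be the event that this run queries row $i$.

Now run the algorithm with the same coins on the $i$th standard basis vector.
For this input, $\beta^*=x_i$ and $\OPT=1-\tau_i$. Outside $\mathcal E$ the two
runs coincide, so $\wt\beta=0$. By unbiasedness and Cauchy--Schwarz,
\[
  \tau_i=\big\|\E[1_{\mathcal E}\,\wt\beta]\big\|^2
  \le\Pr[\mathcal E]\cdot\E\|\wt\beta\|^2
  \le\Pr[\mathcal E]\cdot\big(\tau_i+\eps(1-\tau_i)\big).\qedhere
\]
\end{proof}

For part~2 we use a standard observation about adaptive queries under a Gaussian
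prior; see, for example,~\cite{TWW}.

\begin{claim}\label{clm:gauss}
Let $y$ be a centered Gaussian vector. For a fixed set $S_0$, let
$\mathcal R(S_0)=\E\|\E[\beta^*\mid y_{S_0}]-\beta^*\|^2$. Every algorithm, with
query set $S$, satisfies $\E\|\wt\beta-\beta^*\|^2\ge\E\mathcal R(S)$.
\end{claim}

\begin{proof}
Fix the algorithm's coins. The event $S=S_0$ is determined by $y_{S_0}$, and on
this event so is the output. The vector $\beta^*-\E[\beta^*\mid y_{S_0}]$ is
centered and independent of $y_{S_0}$. Hence
$\E[1_{S=S_0}\|\wt\beta-\beta^*\|^2]\ge\Pr[S=S_0]\,\mathcal R(S_0)$. Sum over
$S_0$ and average over the coins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
Let $\zeta\sim N(0,I_d)$ and $\chi\sim N(0,I_n)$ be independent. For $y=X\zeta$,
we have $\OPT=0$ and $\mathcal R(S_0)\ge d-|S_0|$. Claim~\ref{clm:gauss} then
gives $\E|S|\ge d$.

For the other bound, fix $\lambda>0$ and take
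\[
  y_i=s_i\chi_i+\frac{t_i}\lambda\,x_i^\top\zeta,\qquad\text{where }\
  s_i=\frac{\pi_i}{\sqrt{\tau_i}},\quad t_i=\frac{\pi_i(1-\pi_i)}{\tau_i}.
\]
Using $\eps(1-\tau_i)\pi_i=\tau_i(1-\pi_i)$ and $\eps\pi_i\le\tau_i$, we obtain
\begin{equation}\label{eq:opt}
  \eps\E\OPT\le\eps\sum_is_i^2(1-\tau_i)+\frac\eps{\lambda^2}\sum_it_i^2\tau_i
  \le\sum_i\pi_i(1-\pi_i)+\frac{m_\eps}{\lambda^2}.
\end{equation}

Fix $S_0$. Gaussian conditional expectations are linear, so
$\E[\beta^*\mid y_{S_0}]-\beta^*=\sum_iy_ib_i$ for some vectors $b_i\in\R^d$ with
$b_i=-x_i$ when $i\notin S_0$. With $M=\sum_it_ib_ix_i^\top$, this gives
\[
  \mathcal R(S_0)=\sum_is_i^2\|b_i\|^2+\lambda^{-2}\|M\|_F^2 .
\]
Expanding $\|M/\lambda+\lambda I\|_F^2\ge0$ shows that
$\lambda^{-2}\|M\|_F^2\ge-2\Tr M-\lambda^2d$. Completing the square in each
$b_i$,
\[
  \mathcal R(S_0)\ge\sum_i\Big(\frac{\|\pi_ib_i-(1-\pi_i)x_i\|^2}{\tau_i}
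   -(1-\pi_i)^2\Big)-\lambda^2d .
\]
The fraction equals $1$ for $i\notin S_0$ and is nonnegative otherwise. Thus
\begin{equation}\label{eq:risk}
  \mathcal R(S_0)\ge\sum_i(2\pi_i-\pi_i^2)-|S_0|-\lambda^2d .
\end{equation}

By Claim~\ref{clm:gauss} and~\eqref{eq:goal}, $\E\mathcal R(S)\le\eps\E\OPT$.
Combining this with~\eqref{eq:opt} and~\eqref{eq:risk} gives
\[
  \E|S|\ge m_\eps-\lambda^2d-m_\eps/\lambda^2 .
\]
The choice $\lambda^2=\sqrt{m_\eps/d}$ yields $m_\eps-2\sqrt{d\,m_\eps}$. This is
at least $m_\eps/6$ when $m_\eps\ge6d$, and otherwise $d\ge m_\eps/6$.
\end{proof}

\begin{thebibliography}{GKP{\etalchar{+}}26}
\providecommand{\etalchar}[1]{$^{#1}$}
\small

\bibitem[Adc25]{Adc} B.~Adcock. Function recovery and optimal sampling in the
presence of nonuniform evaluation costs. arXiv:2502.10613, 2025.

\bibitem[CLS22]{CLS} C.~Chen, Y.~Li, and Y.~Sun. Online active regression.
\emph{ICML}, 2022.

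\bibitem[CMP16]{CMP} M.~B. Cohen, C.~Musco, and J.~Pachocki. Online row sampling.
\emph{APPROX/RANDOM}, 2016.

\bibitem[CP19]{CP} X.~Chen and E.~Price. Active regression via linear-sample
sparsification. \emph{COLT}, 2019. arXiv:1711.10051.

\bibitem[DC23]{DC} M.~Dolbeault and M.~A. Chkifa. Randomized least-squares with
minimal oversampling and interpolation in general spaces. arXiv:2306.07435, 2023.

\bibitem[DRA21]{DRA} F.~Devvrit, N.~Rajaraman, and P.~Awasthi. Semi-supervised
active regression. arXiv:2106.06676, 2021.

\bibitem[DW18]{DW} M.~Derezi\'nski and M.~K. Warmuth. Reverse iterative volume
sampling for linear regression. \emph{JMLR}, 19, 2018.

\bibitem[DWH22]{DWH} M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu. Unbiased
estimators for random design regression. \emph{JMLR}, 23, 2022.

\bibitem[GJ65]{GJ} V.~P. Godambe and V.~M. Joshi. Admissibility and Bayes
estimation in sampling finite populations, I. \emph{Ann. Math. Statist.}, 36, 1965.

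\bibitem[GKPZZ26]{GKPZZ} G.~Goranci, R.~Kyng, M.~Probst Gutenberg, Y.~Zhao, and
G.~Z\"ocklein. An online sparsification algorithm from the book.
arXiv:2607.23098, 2026.

\bibitem[IF82]{IF} C.~T. Isaki and W.~A. Fuller. Survey design under the
regression superpopulation model. \emph{J. Amer. Statist. Assoc.}, 77, 1982.

\bibitem[KL13]{KL} J.~A. Kelner and A.~Levin. Spectral sparsification in the
semi-streaming setting. \emph{Theory Comput. Syst.}, 53, 2013.

\bibitem[KPPS17]{KPPS} R.~Kyng, J.~Pachocki, R.~Peng, and S.~Sachdeva. A framework
for analyzing resparsification algorithms. \emph{SODA}, 2017.

\bibitem[LS15]{LS} Y.~T. Lee and H.~Sun. Constructing linear-sized spectral
sparsification in almost-linear time. \emph{FOCS}, 2015.

\bibitem[Mah11]{Mah} M.~W. Mahoney. Randomized algorithms for matrices and data.
\emph{Found. Trends Mach. Learn.}, 3(2), 2011.

\bibitem[NLLM25]{NLLM} C.~Niu, Z.~Liao, Z.~Ling, and M.~W. Mahoney. Fundamental
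bias in inverting random sampling matrices with application to sub-sampled
Newton. \emph{ICML}, 2025.

\bibitem[TWW88]{TWW} J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski.
\emph{Information-Based Complexity}. Academic Press, 1988.

\end{thebibliography}

\end{document}
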